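# A Covering Proof of the Regret Bound for Adaptive Base-Stock Policies in Lost Sales Inventory Systems with Censored Demand

Claude

*Autonomous unpublished manuscript*

We revisit the algorithm of Huh, Janakiraman, Muckstadt and Rusmevichientong for learning a base-stock level from sales data when unmet demand is lost and the lead time is positive. Their main theorem bounds the average regret over $T$ periods, and gives the rate $O(T^{-1/3})$ for the best parameters. We give a short, self-contained proof that uses neither stationary distributions nor the convexity or differentiability of the long-run cost. It covers the stockouts by disjoint windows and observes that the algorithm's sample derivative counts these windows. The proof applies to all parameter values, treats bounded and unbounded demand together, and improves the constants. It also supplies a start-up term of order $1/T$, without which the original inequality can fail.

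*Key words:* Base-Stock Policy; Censored Demand; Lost Sales; Regret; Sample-Path Analysis

*MSC Subject Classification:* Primary: 90B05; Secondary: 68T05

---

## 1. Introduction

A manager replenishes one product with a fixed lead time, pays to hold leftover stock, and pays a penalty on demand that is lost. She does not know the demand distribution and sees only her sales. Her *regret* is her expected cost in excess of the long-run cost of the best base-stock policy.

Huh, Janakiraman, Muckstadt and Rusmevichientong [3] proposed an algorithm, ADAPTIVE$(\alpha,\beta)$, that keeps the base-stock level fixed over cycles of growing length and takes a gradient step after each cycle. Their Theorem 6 bounds its regret explicitly for all $\alpha,\beta\in(0,1)$. We give an elementary proof of this bound for the same algorithm under the same assumption.

The statement needs one correction. The bound in [3] is proportional to the width of the search interval, whereas the cost of a poor initial inventory does not vanish with that width. We charge this cost once, as a separate term. Whenever the width is positive, the inequality printed in [3] follows beyond an explicit horizon. It follows at every horizon if the width is at least one sixteenth of the upper endpoint. Appendix A shows that some such restriction is necessary.

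### 1.1 Connections to the Literature

The proof in [3] goes through the steady state. It establishes uniform ergodicity of a Markov chain of inventories and their derivatives, using a minorizing measure and a theorem of Meyn and Tweedie [7]. It then imports the convexity theorem of Janakiraman and Roundy [4], bounds the biases of the cost and of its derivative separately, and applies a theorem on gradient descent with biased estimates.

We know of no other proof of the theorem, as later work concerns other algorithms. Zhang, Chao and Shi [8], Agrawal and Jia [1], and Lyu, Zhang and Xin [6] attain the better rate $T^{-1/2}$, up to logarithmic factors. Li et al. [5] use the derivative process of [3] in a general theory of gradient descent with Markovian data, and Amiri, Sinclair and Udenio [2] allow nonstationary demand. The closest in method is [1], which controls transient costs by comparing cumulative sales along sample paths at a fixed level. That analysis still takes convexity from [4], and it does not treat the derivative estimator.

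Our first contribution is a deterministic covering argument (Lemma 5) that compares the algorithm with the optimal level over the whole horizon at once. It replaces both the convexity theorem and the analysis of transient costs. Our second contribution is to reduce the probabilistic part to the mean of one waiting time (Lemma 3). We compare the last derivative of a cycle with the earlier derivatives of that cycle, so no limiting distribution or convergence rate is required.

The other ingredients are borrowed, and we prove them where they are used. The derivative recursion, the depletion of excess stock, and the use of $2\tau$ small demands to merge sample paths come from [3]. For a fixed level, identity (1) is in [4]. Identity (2) is a sample-path form of Little's law. An expected depletion time is used as a parameter in [1]. Lemma 6 is Zinkevich's calculation [9] with weights. Lemma 5 uses two classical devices: a perfect-information bound, and the duality between packing and covering points on a line by intervals.

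### 1.2 Organization

Section 2 sets out the model. Section 3 proves three facts about its sample paths. Section 4 describes the algorithm, proves the regret bound, and compares it with the statement in [3]. Section 5 concludes.

## 2. Problem Formulation and Model Description

The demands $D_1,D_2,\ldots$ are independent copies of a nonnegative random variable $D$ with continuous distribution function $F$ and mean $\mu\in(0,\infty)$. The lead time is an integer $\tau\ge1$. In period $t$, the stock on hand after delivery is $I_t$. The manager orders $Q_t\ge0$ and then sells $y_t=\min\{I_t,D_t\}$. The next inventory level and the realized cost are
$$I_{t+1}=I_t-y_t+Q_{t-\tau+1},\qquad c_t=h(I_t-y_t)+b(D_t-y_t),$$
where $h,b>0$. We call period $t$ a *stockout* if $D_t\ge I_t$. The inventory position after ordering is
$$P_t=I_t+Q_{t-\tau+1}+\cdots+Q_t .$$
The *initial position* is $P_1-Q_1$. Using *level* $S$ in period $t$ means placing the smallest order for which $P_t\ge S$. For $t\ge2$, this gives $P_t=\max\{S,\,P_{t-1}-y_{t-1}\}$.

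Let $S^*$ be an optimal base-stock level, and let $C^*=\limsup_n n^{-1}\sum_{t\le n}E[c_t]$ be its long-run average cost. Here the system starts from a position at most $S^*$. Our proof is valid for every such start, including the stationary one of [3].

**Assumption 1** *The manager knows numbers $0\le\underline M\le S^*\le\overline M$, and $\gamma:=F(\underline M/(\tau+1))>0$.*

We write
$$\Delta=\overline M-\underline M,\qquad \kappa=b+(\tau+1)h,\qquad r=\tau-1+\theta+\frac{2\tau}{\gamma^{2\tau}},$$
where $\theta=E[\min\{n\ge1:D_1+\cdots+D_n\ge\Delta\}]$. Since $\mu>0$, we have $1\le\theta<\infty$, and so $3\tau\le r<\infty$.

## 3. Sample Paths Under a Base-Stock Policy

We express costs in terms of sales, and sample derivatives in terms of stockouts. We then show that the expected sample derivative changes little while the level is fixed.

### 3.1 Costs and Sales

**Lemma 1** *Consider any policy with $P_t\le\overline M$ for all $t$. There are $V_t\in[0,\tau\overline M]$ such that, for all $t\ge1$,*
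$$I_{t+\tau}=P_t-(y_t+\cdots+y_{t+\tau-1}),\tag{1}$$
$$c_t=hP_t+bD_t-\kappa y_t+h(V_t-V_{t+1}).\tag{2}$$
*In particular, $y_t+\cdots+y_{t+\tau}\le P_t$, with equality if $t+\tau$ is a stockout.*

PROOF. Applying the inventory recursion $\tau$ times gives (1). The last assertion follows because $y_{t+\tau}\le I_{t+\tau}$, with equality at a stockout. For (2), let $V_t=\tau I_t+\sum_{i=1}^{\tau-1}iQ_{t-i}$. Then $0\le V_t\le\tau P_t$ and $V_{t+1}-V_t=P_t-I_t-\tau y_t$. Solve for $I_t$ and substitute into $c_t$. □

### 3.2 Sample Derivatives as a Count of Stockouts

The derivative recursion of [3], started in period 1, is
$$J_t=1-\sum_{s=t-\tau}^{t-1}m_s,\qquad m_t=J_t\cdot\mathbb I[D_t\ge I_t],\qquad H_t=hJ_t-(b+h)m_t,\tag{3}$$
with $m_s=0$ for $s\le0$. The variable $J_t$ is written $I'_t$ in [3]. We use only the recursion, and never its interpretation as a derivative. Call period $t$ *marked* if $m_t=1$.

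**Lemma 2**

(i) *We have $J_t\in\{0,1\}$ and $H_t\in\{-b,0,h\}$. Marked periods are stockouts, and any two are more than $\tau$ apart. If $t$ is a stockout, then one of $t-\tau,\ldots,t$ is marked.*

(ii) *If $K$ of the periods $1,\ldots,T$ are marked, then $\bigl|hT-\kappa K-\sum_{t=1}^TH_t\bigr|\le h\tau$.*

PROOF. By induction, at most one of the $\tau$ periods before $t$ is marked. If one is, then $J_t=m_t=0$. If none is, then $J_t=1$, and $t$ is marked exactly when it is a stockout. This proves (i).

Thus $J_t=0$ precisely in the $\tau$ periods after each mark. These stretches are disjoint, and only the last can extend beyond $T$. Hence $\sum_{t\le T}J_t=T-\tau K+e$ for some $0\le e\le\tau$, and $\sum_{t\le T}H_t=hT-\kappa K+he$. □

### 3.3 A Coupling Bound

**Lemma 3** *Suppose that a fixed level $S\in[\underline M,\overline M]$ is used, starting from a given state with position at most $\overline M$. For every $T\ge1$,*
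$$\sum_{t=1}^TE[P_t-S]\le\Delta r\qquad\text{and}\qquad\sum_{t=1}^T\bigl|E[H_t]-E[H_T]\bigr|\le(b+h)r .$$

PROOF. Let $R_0$ be the first $n\ge\tau$ with $D_\tau+\cdots+D_n\ge\Delta$. Divide the periods after $R_0$ into blocks of length $2\tau$. Let $R$ be the last period of the first block whose demands are all below $\underline M/(\tau+1)$. Since $R_0$ is a stopping time and $F$ is continuous, the blocks have this property independently, each with probability $\gamma^{2\tau}$. Therefore
$$\sum_{t\ge1}\Pr[R\ge t]=E[R]=r .$$

We claim that $P_t=S$ for $t>R_0$. If $P_t>S$, then nothing was ordered in periods $1,\ldots,t$, so all stock is on hand in periods $\tau,\ldots,t$. It follows that
$$P_t=(I_\tau-D_\tau-\cdots-D_{t-1})^+\le\overline M-\Delta\le S,$$
a contradiction. Since $P_t-S\le\Delta$ always, the first inequality follows.

By (1), we now have
$$I_t=S-(y_{t-\tau}+\cdots+y_{t-1})\qquad\text{for }t>R-\tau.\tag{4}$$
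For $R-\tau<t\le R$, this gives $I_t\ge S-\tau\underline M/(\tau+1)>D_t$. So $y_t=D_t$ and $m_t=0$ in these $\tau$ periods. From these values, (3) and (4) determine $H_t$ for every $t>R$ as a function of $S$ and $D_1,D_2,\ldots$ alone. The initial state and any marks before period 1 play no role.

Fix $t\le T$. Start a second copy of the system and of (3) from the same state, but $T-t$ periods earlier. Give it independent demands before period 1 and the demands $D_1,D_2,\ldots$ thereafter. Its value $\widetilde H_t$ in period $t$ has the distribution of $H_T$. It enters period 1 with position at most $\overline M$, so $\widetilde H_t=H_t$ when $t>R$. Hence $|E[H_t]-E[H_T]|\le(b+h)\Pr[R\ge t]$. Summing over $t$ completes the proof. □

## 4. The Adaptive Algorithm

### 4.1 Description of the Algorithm

**Algorithm ADAPTIVE$(\alpha,\beta)$** [3]. Start with any $S_1\in[\underline M,\overline M]$ and any state with position at most $\overline M$. For $k=1,2,\ldots$:

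- Use level $S_k$ for a cycle of $T_k=\lceil k^\beta\rceil$ periods. Stock and outstanding orders carry over from the previous cycle.
- Restart recursion (3) in the first period of the cycle. Let $G_k$ be the value of $H_t$ in its last period.
- Let $S_{k+1}$ be the point of $[\underline M,\overline M]$ nearest to $S_k-\epsilon_kG_k$, where $\epsilon_k=\Delta/(\max\{b,h\}\,k^\alpha)$.

Fix $L\ge1$ and let $N=T_1+\cdots+T_L$. The regret over $L$ cycles is
$$\Lambda(L)=E\Bigl[\sum_{t=1}^Nc_t\Bigr]-NC^* .$$

**Theorem 4** *Under Assumption 1, for all $\alpha,\beta\in(0,1)$ and $L\ge1$,*
$$\Lambda(L)\le(b+h)\Delta\Bigl\{L^{\alpha+\beta}+\frac{L^{1-\alpha+\beta}}{1-\alpha}+3rL\Bigr\}+3\tau(b+h)\overline M.\tag{5}$$
*If $\nu=\max\{1-\gamma^{2\tau},F(\overline M),1/e\}$ is less than 1, then*
$$\frac{\Lambda(L)}N\le(b+h)\Delta\left\{\frac2{N^{\frac{1-\alpha}{1+\beta}}}+\frac{2/(1-\alpha)}{N^{\frac\alpha{1+\beta}}}+\frac{21\tau/\ln(1/\nu)}{N^{\frac\beta{1+\beta}}}\right\}+\frac{3\tau(b+h)\overline M}N.\tag{6}$$
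*Whatever the value of $\nu$, the choice $\alpha=\beta=1/2$ gives $\Lambda(L)/N\le O(N^{-1/3})$.*

### 4.2 Preliminary Results

Call $(z_1,\ldots,z_N)$ a *sales plan* if $0\le z_t\le D_t$ for all $t$ and every sum of at most $\tau+1$ consecutive entries is at most $S^*$. Let $Z=Z(D_1,\ldots,D_N)$ be the largest total of a sales plan. The next lemma is the main step: it compares both the benchmark and the algorithm with $Z$.

**Lemma 5**

(i) $NC^*\ge N(hS^*+b\mu)-\kappa E[Z]$.

(ii) *Let $y_t$ be the algorithm's sales, and let $K_k$ be the number of marked periods in cycle $k$. On every demand path,*
$$Z-\sum_{t=1}^Ny_t\le\overline M+\Delta L+\sum_{k=1}^L(S^*-S_k)K_k .$$

PROOF. (i) The benchmark has position $S^*$ in every period. By Lemma 1, its sales in any $N$ consecutive periods form a sales plan for the demands of those periods, so their expected total is at most $E[Z]$. Its long-run sales rate is therefore at most $E[Z]/N$. Taking the long-run average of (2) proves (i).

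(ii) Take the algorithm's last stockout $t\le N$ and form the *window* $\{t-\tau,\ldots,t\}$. Repeat with the last stockout before this window, until none remains. The windows are disjoint, each ends in a stockout, and together they cover all stockouts up to $N$. Compare a sales plan $z$ with $y$:

- Outside the windows, $z_t\le D_t=y_t$.
- On a window that starts in a period $s$ of cycle $k$, the plan sells at most $S^*$. By Lemma 1, the algorithm sells exactly $P_s\ge S_k$.
- At most one window starts before period 1. On it, the plan sells at most $\overline M$.

Thus, if $n_k$ windows start in cycle $k$,
$$Z-\sum_{t=1}^Ny_t\le\overline M+\sum_{k=1}^L(S^*-S_k)n_k .$$

It remains to show that $|n_k-K_k|\le1$, for which we use Lemma 2(i). Of the windows that start in cycle $k$, all but at most one lie inside it, and each of those contains a mark. So $n_k\le K_k+1$. Conversely, the marks of cycle $k$ are stockouts more than $\tau$ apart, so they lie in distinct windows. At most one of these windows starts before the cycle. So $K_k\le n_k+1$. □

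**Lemma 6** *On every demand path,*
$$\sum_{k=1}^LT_k(S_k-S^*)G_k\le(b+h)\Delta\Bigl\{L^{\alpha+\beta}+\frac{L^{1-\alpha+\beta}}{1-\alpha}\Bigr\}.$$

PROOF. We may assume $\Delta>0$. Let $B=\max\{b,h\}$ and $a_k=(S_k-S^*)^2\le\Delta^2$. Projection does not increase the distance to $S^*$, and $|G_k|\le B$, so
$$(S_k-S^*)G_k\le\frac{a_k-a_{k+1}}{2\epsilon_k}+\frac{\epsilon_kB^2}2 .$$
Multiply by $T_k$ and sum. Since $T_k$ and $T_k/\epsilon_k$ are nondecreasing, summation by parts bounds the total by
$$\frac{T_L\Delta^2}{2\epsilon_L}+\frac{T_LB^2}2\sum_{k=1}^L\epsilon_k\le\frac{B\Delta T_L}2\Bigl\{L^\alpha+\frac{L^{1-\alpha}}{1-\alpha}\Bigr\}.$$
Finally, $T_L\le2L^\beta$ and $B\le b+h$. □

### 4.3 Proof of Theorem 4

Sum (2) over $t\le N$ and apply the two parts of Lemma 5 in turn:
$$\begin{aligned}\Lambda(L)&\le h\tau\overline M+E\Bigl[h\sum_{t=1}^N(P_t-S^*)+\kappa\Bigl(Z-\sum_{t=1}^Ny_t\Bigr)\Bigr]\\
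&\le(h\tau+\kappa)\overline M+\kappa\Delta L+\sum_{k=1}^LE\Bigl[h\sum_{t\in\text{cycle }k}(P_t-S_k)+(S_k-S^*)(hT_k-\kappa K_k)\Bigr].\end{aligned}$$

Condition on the demands before cycle $k$. This fixes $S_k$ and the starting state of the cycle, whose position is at most $\overline M$, and it leaves the distribution of later demands unchanged. By Lemma 3, the first term in the last bracket has conditional mean at most $h\Delta r$. By Lemmas 2(ii) and 3, the conditional means of $hT_k-\kappa K_k$ and $T_kG_k$ differ by at most $h\tau+(b+h)r$. Since $|S_k-S^*|\le\Delta$,
$$\Lambda(L)\le(h\tau+\kappa)(\overline M+\Delta L)+(b+2h)r\Delta L+E\Bigl[\sum_{k=1}^LT_k(S_k-S^*)G_k\Bigr].$$
Now (5) follows from Lemma 6 and $h\tau+\kappa\le3\tau(b+h)\le r(b+h)$.

To express the bound in terms of $N$, note that $N\ge\int_0^Lu^\beta\,du=L^{1+\beta}/(1+\beta)$. As $u^{1/u}\le\sqrt2$ on $[1,2]$, we obtain
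$$L\le\sqrt2\,N^{1/(1+\beta)}.\tag{7}$$
For $\alpha=\beta=1/2$, the right side of (5) is therefore $O(L)=O(N^{2/3})$.

Finally, suppose $\nu<1$. A single demand above $\overline M$ exceeds $\Delta$, so $\theta\le1/(1-\nu)$. Also $\gamma^{-2\tau}\le1/(1-\nu)$. Hence
$$r\le\frac{3\tau}{1-\nu}\le\frac{3\tau}{(1-1/e)\ln(1/\nu)},$$
where we used $1-e^{-u}\ge(1-1/e)u$ for $u=\ln(1/\nu)\in(0,1]$. Substitute this and (7) into (5). The exponents of $L$ are below 2, and $9\sqrt2/(1-1/e)<21$, so (6) follows. □

### 4.4 Remarks

*Comparison with the original statement.* Theorem 6 of [3] asserts that
$$\frac{\Lambda(L)}N\le(b+h)\Delta\left\{\frac4{N^{\frac{1-\alpha}{1+\beta}}}+\frac{4/(1-\alpha)}{N^{\frac\alpha{1+\beta}}}+\frac{C_3}{N^{\frac1{1+\beta}}}+\frac{24\tau/\ln(1/\nu)}{N^{\frac\beta{1+\beta}}}\right\},\tag{8}$$
where $C_3=12\,\Gamma(1+1/\beta)\,(4\tau/\ln(1/\nu))^{1/\beta}\ge48\tau$. Each of the three terms in braces in (6) is smaller than its counterpart in (8). The start-up term of (6) can be absorbed in either of two ways.

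(a) If $\overline M\le16\Delta N^{\beta/(1+\beta)}$, it is at most the $C_3$ term, so **(8) holds exactly as printed**. This covers every $L$ when $\underline M\le\frac{15}{16}\overline M$, and all sufficiently large $L$ when $\underline M<\overline M$.

(b) In all cases, (8) holds if its last term is multiplied by $\overline M$ in place of $\Delta$, because $21+3=24$ and $\ln(1/\nu)\le1$.

Form (b) is what the argument in [3] supports. The proof of Lemma 11 there uses the factor $\Delta$ where Theorem 5 there provides only the larger of the level and the initial position, which can equal $\overline M$. Appendix A shows that (8) cannot hold without qualification.

*Bounded demand.* If $F(\overline M)=1$, then $\nu=1$ and (8) gives no information. Inequality (5) remains finite and needs no separate argument.

*Arbitrary horizons.* For $\alpha=\beta=1/2$, an unfinished cycle at time $T$ contains $O(T^{1/3})$ periods, each with expected cost at most $h\overline M+b\mu$. The $O(T^{-1/3})$ bound thus holds for every $T$.

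## 5. Conclusion

In any $\tau+1$ consecutive periods, a base-stock system sells at most its inventory position, and it sells exactly that amount if the last period is a stockout. Covering the stockouts by such windows bounds the regret in terms of the sample derivatives that the algorithm already computes. One coupling then permits the use of the last derivative in each cycle, and the standard gradient inequality completes the proof.

## Appendix A. Necessity of a Start-Up Term

This example is not used in the proof of Theorem 4. Let $b=h=1$, and let $D$ be exponential with mean 1. An optimal level $S^*$ exists by [3, Theorem 4]. A period with $x$ units on hand has expected cost $x-1+2e^{-x}$, which equals 1 at $x=0$ and is strictly decreasing on $[0,\ln2]$.

Run level $\ln2$ from an empty system. Then $I_t\le\ln2$ for all $t$, and (1) gives $I_t+\cdots+I_{t+\tau}\ge\ln2$. At least one of any $\tau+1$ consecutive periods therefore has $(\ln2)/(\tau+1)$ or more units on hand. Hence $C^*<1$. Since level 0 has average cost 1, we also have $S^*>0$.

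Now take $\underline M=S^*$ and $\overline M=S^*+\Delta$, so that Assumption 1 holds, and start the algorithm from an empty system. For $L=1$ we have $N=1$ and $\Lambda(1)=1-C^*>0$, whatever the value of $\Delta$. As $\Delta\downarrow0$, the number $\nu$ stays bounded away from 1, so the right side of (8) tends to zero. Thus (8) fails for all sufficiently small $\Delta$.
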